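\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\Mark}{\mathrm{Mark}}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\Count}{\textnormal{\textsc{Count}}}
\newcommand{\eps}{\varepsilon}

\title{Query-Driven Learning Beyond Bounded Concealment:\\ A Classification of Quantifier Prefixes under Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

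\begin{document}
\maketitle

\begin{abstract}
An agent that learns the premises of its proofs from partial observations must decide which first-order sentences the data can support. The current approach to lifted query-driven learning accepts a universal clause when no example falsifies it. That test cannot handle a rule such as ``every patient has a doctor,'' which no finite observation of an open domain falsifies. We show that such rules can still be learned, and we determine how far this extends.

We work in relational first-order logic with equality. Models have at most $n$ individuals and come from an arbitrary distribution, and each individual is observed independently with a known constant probability $p\in(0,1)$. For \textit{every} quantifier prefix, we find how many examples are needed, for the hardest sentences with that prefix, to distinguish perfect validity from a failure probability above a fixed $\eps\le 1/10$. The number is $O(1)$ for prefixes without alternation, $n^{a\max\{2,\,2p^{-b}-2\}+o(1)}$ for $\forall^a\exists^b$, $\exp(\tilde\Theta(\sqrt n))$ for $\forall^a\exists\forall^b$, and $\exp(\Theta(n))$ otherwise. The subexponential prefixes are thus exactly those with a decidable classical validity problem. For fixed $a$ and $b$, we obtain sound and complete query-driven learning of $\forall^a\exists^b$ rules with polynomial overhead over proof search. The main tool is an exact reduction: under random sampling of vertices, every hypergraph of bounded rank behaves like a random number of disjoint edges.
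\end{abstract}

\section{Introduction}

A proof is only as reliable as its premises, and in empirical domains many premises have to come from data. In \textit{query-driven learning} \citep{juba2019}, an agent searches for a proof of a given query and asks the data about each premise that the search would like to use. The agent can therefore prove only what follows from its background knowledge and the sentences it knows how to validate.

\citet{ge2026} brought this approach to lifted reasoning. Their agent validates a universal clause by checking that no partial example falsifies it. The check is justified by \textit{bounded concealment} \citep{michael2010}, the assumption that a false clause is seen to be false with probability at least $\eta$. They also show that a learner who knows nothing else about the observation process needs a number of examples proportional to $1/\eta$.

Much relational knowledge is not universal. Inclusion dependencies, existential rules and description logic axioms say that certain individuals \textit{exist}. In an open domain a missing witness may always be someone who was not observed, so for these rules $\eta=0$. Checking the rule on the observed individuals alone is no better, because a true rule looks false whenever a witness is missed. This leads to our question: \textit{which first-order sentences can be validated from partial observations, and at what cost?}

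We answer it, prefix by prefix, when a random part of a finite population is observed. This is the independent-sampling version of the example with which Ge and Juba illustrate bounded concealment. Knowing the sampling rate lets an agent compare the number of witnesses it misses with the number it ought to miss. The difficulty is that the agent knows nothing about how many witnesses there are, or how they overlap.

\paragraph{Our contribution}
Let models have at most $n$ individuals, each observed independently with a known constant probability $p\in(0,1)$. The distribution over models is arbitrary. Write $\kappa_b=\max\{2,\,2p^{-b}-2\}$.

\begin{itemize}
\item We classify all quantifier prefixes of relational first-order logic with equality (Theorem~\ref{thm:main}). For fixed $\eps\le1/10$, the worst-case number of examples needed to distinguish a perfectly valid sentence from one that is not $(1-\eps)$-valid is as follows.
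\begin{center}
\begin{tabular}{ll}
\toprule
Prefix & Examples\\
\midrule
$\forall^b$ or $\exists^b$ & $O(1)$\\
$\forall^a\exists^b$ \quad ($a,b\ge1$) & $n^{a\kappa_b+o(1)}$\\
$\forall^a\exists\forall^b$ \quad ($a\ge0$, $b\ge1$) & $\exp(\tilde\Theta(\sqrt n))$\\
every other prefix & $\exp(\Theta(n))$\\
\bottomrule
\end{tabular}
\end{center}
The first three rows are exactly the prefixes for which classical validity is decidable.

\item We prove that any system of overlapping witnesses, each involving at most $b$ individuals, can be replaced by a random \textit{number} of disjoint witnesses in a way that commutes with sampling (Lemma~\ref{lem:count}). This extends the optimal rate for lossy population recovery \citep{psw2017} from a single conjunction to whole universal theories. The joint validity of any number of $b$-variable clauses can be estimated within $\gamma$ from $O(\gamma^{-\kappa_b})$ examples, regardless of $n$.

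\item For fixed $a$ and $b$, we give a query-driven algorithm that learns $\forall^a\exists^b$ rules over the observed predicates and returns explicit proofs (Theorem~\ref{thm:algorithm}). It uses polynomially many examples and adds polynomial overhead to the underlying proof search. The knowledge base and the query may mention predicates that are never observed.
\end{itemize}

\section{Logical Setting}

We use first-order logic with equality over finite relational vocabularies. Each predicate is either \textit{observed} or \textit{latent}.

\paragraph{Syntax.}
Sentences contain no function symbols and no names. A prenex sentence consists of a \textit{prefix}, which is a nonempty word over $\{\forall,\exists\}$, and a quantifier-free \textit{matrix} of any size. A finite conjunction of universal clauses with at most $b$ variables each is equivalent to one sentence with prefix $\forall^b$. An \textit{$(a,b)$-rule} is a sentence $\forall\vec x\,\exists\vec y\,\psi(\vec x,\vec y)$ over the observed predicates, where $|\vec x|\le a$, $|\vec y|\le b$, and $\psi$ is quantifier-free.

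\paragraph{Semantics.}
A \textit{model} $M$ is a structure whose \textit{population} $U\subset\mathbb N$ is nonempty and has at most $n$ members. Quantifiers range over $U$. The learner knows $n$, but $U$ is unknown and may vary between models. In the infinite domain of \citet{ge2026}, this amounts to relativizing quantifiers to a predicate with a finite extension.

\subsection{Proof Search}

Our results do not depend on a particular proof system.

\begin{definition}[Search Procedure]
A \emph{search procedure} is a deterministic algorithm that receives a knowledge base $\cK$ and a query $\varphi$, and may ask an oracle whether a rule is allowed. It returns either \texttt{None} or a proof, in some sound proof system, of $\varphi$ from $\cK$ and allowed rules. On a given input, it is \emph{complete for} a set $\cH$ of rules if it returns a proof with every oracle that allows all of $\cH$.
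\end{definition}

\section{PAC-semantics}

Following \citet{valiant2000}, we evaluate sentences against an unknown distribution $\cP$ over models.

\begin{definition}[Validity and Exceptions]
The \emph{validity} of $\varphi$ is $\Pr_{M\sim\cP}[M\models\varphi]$. We call $\varphi$ \emph{$(1-\eps)$-valid} if its validity is at least $1-\eps$, and \emph{perfectly valid} if its validity is $1$.

Write $\varphi=\forall\vec x\,\chi(\vec x)$, where $\vec x$ is the leading universal block and may be empty. An \emph{exception} to $\varphi$ in $M$ is a tuple $\vec c$ with $M\not\models\chi(\vec c)$. The expected number of exceptions under $\cP$ is denoted $\exc(\varphi)$.
\end{definition}

A sentence fails exactly when it has an exception. Markov's inequality and the union bound give the following.

\begin{proposition}\label{prop:union}
A sentence $\varphi$ is perfectly valid if and only if $\exc(\varphi)=0$. The conjunction of $\varphi_1,\dots,\varphi_L$ has validity at least $1-\sum_i\exc(\varphi_i)$.
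\end{proposition}

\section{Observability and Learnability}

With complete examples, any sentence can be validated by evaluating it on $O(1/\eps)$ models, and its quantifiers have no effect on the sample size. They begin to matter once some individuals are missing.

\subsection{Observation Model}

\begin{definition}[Sampling]
Fix $p\in(0,1)$, known to the learner. An \emph{example} is produced by drawing $M\sim\cP$ and putting each member of its population into a set $S$ independently with probability $p$. The learner receives $S$ and the truth values of all atoms of observed predicates whose arguments lie in $S$.
\end{definition}

This is a masking process in the sense of \citet{ge2026}. For universal sentences with $b$ variables over the observed predicates, it has bounded concealment with $\eta=p^b$. A single alternation removes that guarantee.

\begin{example}\label{ex:doctor}
Consider the rule $\forall x\,\exists y\,(\mathrm{Patient}(x)\to\mathrm{Doctor}(y)\wedge\mathrm{Treats}(y,x))$. In an open domain no example falsifies it, since an unseen doctor could treat everyone. Now suppose that the rule holds and that each of $n/2$ patients has a private doctor. The substructure on $S$ then violates the rule with probability $1-e^{-\Omega(n)}$.
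\end{example}

\subsection{The Classification}

\begin{definition}[Certification]
An algorithm \emph{certifies} $\varphi$ if, for every $\cP$, it accepts with probability at least $2/3$ when $\varphi$ is perfectly valid, and rejects with probability at least $2/3$ when $\varphi$ is not $(1-\eps)$-valid. Let $m_\varphi(n)$ be the least number of examples with which this is possible. For a prefix $Q$, let $m_Q(n)$ be the supremum of $m_\varphi(n)$ over all sentences with prefix $Q$, in any vocabulary of observed predicates.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$, $\eps\in(0,1/10]$ and a prefix $Q$, and let $\kappa_b=\max\{2,\,2p^{-b}-2\}$. As $n\to\infty$:
\begin{enumerate}
\item If $Q$ is $\forall^b$ or $\exists^b$, then $m_Q(n)=O(1)$.
\item If $Q=\forall^a\exists^b$ with $a,b\ge1$, then $n^{a\kappa_b-o(1)}\le m_Q(n)\le O(n^{a\kappa_b})$.
\item If $Q=\forall^a\exists\forall^b$ with $a\ge0$ and $b\ge1$, then $e^{\Omega(\sqrt n)}\le m_Q(n)\le e^{O(\sqrt n\log^2n)}$.
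\item For every other $Q$, we have $m_Q(n)=e^{\Theta(n)}$.
\end{enumerate}
Each lower bound holds for one fixed sentence without equality, even if the population is known to be $[n]=\{1,\dots,n\}$.
\end{theorem}

For relational first-order logic with equality, the validity problem of a prefix class is decidable exactly when the prefix has the form $\forall^*\exists^*$ or $\forall^*\exists\forall^*$ \citep{goldfarb1984,bgg1997}. These are the duals of the Bernays--Sch\"onfinkel--Ramsey and Ackermann classes.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, $m_Q(n)=e^{o(n)}$ if and only if classical validity is decidable for relational sentences with equality and prefix $Q$.
\end{corollary}

We prove the lower bounds next, and the upper bounds in Section~\ref{sec:algorithm}.

\subsection{Necessary Sample Sizes}

Write $\|\cdot\|$ for the $\ell_1$ norm and $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ for the squared Hellinger distance. Recall that $H$ is a metric, that randomized maps do not increase it, that $H^2$ is subadditive over products, and that $H^2\le\|P-P'\|\le2H$. Distinguishing $P$ from $P'$ therefore takes $\Omega(1/H^2)$ samples. For a sequence $\sigma=(\sigma_j)_{j\ge0}$, write $\hat\sigma(z)=\sum_j\sigma_jz^j$.

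All our hard distributions have population $[n]$ and are built from one gadget. Fix $\lfloor n/b\rfloor$ pairwise disjoint $b$-tuples of distinct individuals, called \textit{slots}, and a constant $r\in(p^b,1)$.

\begin{definition}[Plans, Tables and Summaries]
A \emph{plan} consists of an integer $V\ge0$ and a finite multiset of \emph{groups}. Each group has a number $j\ge1$ of \emph{picks} and a \emph{size} $w\ge0$.

A plan generates a random \emph{table} with $N$ rows. If $V$ plus the total size of the groups exceeds $N$, the table has no marks and no links. Otherwise, choose uniformly random disjoint sets of rows, one of size $V$ and one of the right size for each group, and mark all these rows. Every pick selects an independent uniformly random slot, and every row of a group is linked to the slots picked by that group. The $V$ marked rows without links are \emph{orphans}.

To form the \emph{summary} of a plan, retain each pick independently with probability $r$. The summary lists the number of retained picks and the size of each group that retains a pick. It also gives the \emph{pool}, which is $V$ plus the total size of the other groups.
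\end{definition}

Rows will be tuples of individuals. A table is stored in a model by the predicates $\Mark(\text{row})$ and $\Link(\text{row},\text{slot})$.

\begin{lemma}\label{lem:simulation}
Let each of $\cP_0,\cP_1$ be generated by drawing a list of plans and building one table from each, independently. Suppose that $\varphi$ is perfectly valid under $\cP_0$ and not $(1-\eps)$-valid under $\cP_1$. If the two laws of the list of summaries have squared Hellinger distance at most $\tau$, then $m_\varphi(n)=\Omega\bigl(1/(\tau+e^{-\Omega(n)})\bigr)$.
\end{lemma}

\begin{proof}
The set $S$ is independent of the model. Call a slot \textit{visible} if it lies within $S$. Except with probability $e^{-\Omega(n)}$, the fraction $r'$ of visible slots is at most $r$. Fix such an $S$. The example is determined by the marks and the links to visible slots.

Each pick lands on a visible slot independently with probability $r'$, and is then uniform among those slots. So the example can be simulated from the summaries, one table at a time. Keep each retained pick with probability $r'/r$, and move the groups left without picks into the pool. Assign uniformly random disjoint sets of rows to the pool and the remaining groups, and send each remaining pick to a uniformly random visible slot. The summary also shows whether the plan exceeds $N$ rows.

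This simulation is the same for $\cP_0$ and $\cP_1$. Averaging over $S$, the laws of one example have squared Hellinger distance at most $\tau+e^{-\Omega(n)}$.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $0<\tau\le1$. If $|\hat\sigma(z)|\le\tau$ whenever $|z|=1$, and $\sum_jj|\sigma_j|\le B$, then $\|\sigma\|\le(2+B)\sqrt\tau$.
\end{lemma}

\begin{proof}
Every $|\sigma_j|$ is at most $\tau$, so $\|\sigma\|\le J\tau+B/J$ for each integer $J\ge1$. Take $J=\lceil\tau^{-1/2}\rceil$.
\end{proof}

Group sizes will be geometric on $\{0,1,\dots\}$. The geometric law with mean $s$ has generating function $g(z)=1/(1+x)$, where $x=s(1-z)$. For $|z|=1$ we have $\operatorname{Re}x\ge0$, and $1-g=x/(1+x)$ gives
\begin{equation}\label{eq:geom}
\frac{|x|}{1+|x|}\le|1-g(z)|\le1,\qquad \operatorname{Re}(1-g(z))\ge|1-g(z)|^2 .
\end{equation}

\subsubsection*{The polynomial bound}

We hide a few orphans among large groups of rows that share their witnesses.

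\begin{proposition}\label{prop:AE}
Let $a,b\ge1$. The sentence $\forall\vec x\,\exists\vec y\,(\Mark(\vec x)\to\Link(\vec x,\vec y))$ with $|\vec x|=a$ and $|\vec y|=b$ requires $n^{a\kappa_b-o(1)}$ examples.
\end{proposition}

\begin{proof}
Use one table with the $N=n^a$ rows $[n]^a$. The sentence says that there is no orphan. Fix $\alpha\in(0,1)$, and put $q=1-\alpha(1-r)$ and $\kappa'=\max\{2,\,2/q-2\}$.

\medskip\noindent\textbf{(1) Perturbing the numbers of picks.}
For a summable sequence $\sigma$, let $\sigma'_y=\sum_j\sigma_j\binom jy r^y(1-r)^{j-y}$. Its generating function is $\hat\sigma(1-r+rz)$. For $\mu_j=\alpha^j$ this gives $\mu'_y=R^{-y}/q$, where $R=q/(\alpha r)>1$. We claim that for each $\beta\in(0,1)$ there is a real sequence $\sigma$ with
\begin{equation}\label{eq:perturb}
\sigma_0=\beta,\qquad|\sigma_j|\le\mu_j,\qquad|\sigma'_y|\le\beta^{\kappa'/2}\mu'_y\qquad\text{for all }j,y\ge0 .
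\end{equation}
If $q\ge1/2$, take $\sigma=(\beta,0,0,\dots)$. Otherwise, following the approach of \citet{psw2017}, take
\[
\hat\sigma(z)=\beta^{(1+\alpha z)/(1-\alpha z)} .
\]
This has modulus at most $1$ for $|z|<1/\alpha$, so Cauchy's estimate gives $|\sigma_j|\le\alpha^j$. For $|z|<R$, the point $\zeta=\alpha(1-r+rz)$ lies in the disc with center $1-q$ and radius $q$. On that disc $\operatorname{Re}\frac{1+\zeta}{1-\zeta}\ge1/q-1=\kappa'/2$. Cauchy's estimate now gives $|\sigma'_y|\le\beta^{\kappa'/2}R^{-y}$, which proves \eqref{eq:perturb}.

\medskip\noindent\textbf{(2) Choosing the sizes.}
Fix $\gamma\in(0,1/2)$ and an integer $D\ge4(1+\kappa')/\gamma$. Let $\lambda=N^\gamma$, $s=N^{1-2\gamma}$ and $x=s(1-z)$. A group of \textit{class} $i\in[D]$ has an independent geometric size with mean $is$ and generating function $g_i=1/(1+ix)$. By partial fractions, there are real constants $c_i$, depending only on $D$ and not all zero, such that
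\[
1-\prod_{i=1}^D\frac{ix}{1+ix}=\sum_{i=1}^D\frac{i\,c_i}{1+ix}.
\]
Multiplying by $z-1=-x/s$ and rearranging gives
\begin{equation}\label{eq:identity}
\Lambda(z):=(z-1)-\frac1s\sum_ic_i(g_i-1)=(z-1)\prod_i(1-g_i).
\end{equation}
Set $C=\max_i|c_i|$, $\theta_i=c_i/C$ and $\beta=C/(\lambda s)$. For large $n$ we have $\beta<1$, and we take $\sigma$ from \eqref{eq:perturb}.

\medskip\noindent\textbf{(3) The two distributions.}
The numbers of groups with $j\ge1$ picks and class $i$ are independent Poisson variables. Under $\cP_0$ their means are $\lambda\mu_j$, and $V=0$. Under $\cP_1$ their means are $\lambda(\mu_j+\theta_i\sigma_j)\ge0$, and $V$ is an independent Poisson variable with mean $1$.

The sentence is perfectly valid under $\cP_0$. The expected total size is $O(\lambda s)=o(N)$, so under $\cP_1$ the sentence fails with probability $1-1/e-o(1)>\eps$.

The numbers of groups of class $i$ that retain $y\ge0$ picks are again independent Poisson variables. Their means are listed below, together with a hybrid law on summaries that we use for comparison.
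\[
\begin{array}{lll}
\cP_0: & \lambda\bigl(\mu'_y-\one[y=0]\bigr), & V=0,\\[2pt]
\text{hybrid}: & \lambda\bigl(\mu'_y-(1+\theta_i\beta)\one[y=0]\bigr), & V\sim\mathrm{Poisson}(1),\\[2pt]
\cP_1: & \lambda\bigl(\mu'_y+\theta_i\sigma'_y-(1+\theta_i\beta)\one[y=0]\bigr), & V\sim\mathrm{Poisson}(1).
\end{array}
\]

\medskip\noindent\textbf{(4) Comparing the summaries.}
Since $\mu'_0=1/q>1$ and $\beta\to0$, the hybrid means are $\Omega(\lambda\mu'_y)$. Poisson laws with means $u$ and $v$ satisfy $H^2\le(u-v)^2/v$. By \eqref{eq:perturb}, the squared Hellinger distance between the hybrid and the summary under $\cP_1$ is
\[
O\Bigl(\lambda\beta^{\kappa'}\sum_y\mu'_y\Bigr)=O\bigl(N^{\gamma-(1-\gamma)\kappa'}\bigr).
\]

Under $\cP_0$ and the hybrid, the listed groups have the same law and are independent of the pool. Under $\cP_0$ the pool has generating function $P(z)=\exp(\lambda'\sum_i(g_i-1))$, where $\lambda'=\lambda(1/q-1)$. Under the hybrid it has generating function $P(z)e^{\Lambda(z)}$, because $\lambda\theta_i\beta=c_i/s$. For $|z|=1$, put $t_i=|1-g_i(z)|$. By \eqref{eq:geom} and \eqref{eq:identity}, $|\Lambda|\le2\prod_it_i\le2$, and
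\[
|P\cdot(e^\Lambda-1)|\le2e^2\prod_it_ie^{-\lambda't_i^2}\le2e^2(\lambda')^{-D/2}.
\]
Both pools have mean $O(N)$. By Lemma~\ref{lem:fourier}, their $\ell_1$ distance is $O(N\lambda^{-D/4})=O(N^{-\kappa'})$.

The triangle inequality for $H$ and Lemma~\ref{lem:simulation} show that $\Omega(N^{(1-\gamma)\kappa'-\gamma})$ examples are needed. The exponent tends to $\kappa_b$ as $\gamma\to0$, $\alpha\to1$ and $r\to p^b$.
\end{proof}

\subsubsection*{The exponential bounds}

Now take $b=1$, so that slots are single individuals. The next lemma is a variant of the dual polynomial for OR of \citet{spalek2008}.

\begin{lemma}\label{lem:weights}
For every $d\ge1$ there are real weights $\omega$ on $\{1,\dots,d^2+1\}$ with $\|\omega\|\le12$ such that $\sum_v\omega_vf(v)=f(0)$ for every polynomial $f$ of degree at most $d$.
\end{lemma}

\begin{proof}
Interpolate at the nodes $1+i^2$ for $0\le i\le d$. Lagrange's formula gives the weights $\omega_{1+i^2}=\prod_{l\ne i}(1+l^2)/(l^2-i^2)$. Since $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi$, the numerator is at most $d!^2\sinh(\pi)/(\pi(1+i^2))$. The denominator has absolute value $d!^2$ for $i=0$, and $(d-i)!\,(d+i)!/2\ge d!^2/2$ for $i\ge1$. Hence
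\[
\|\omega\|\le\frac{\sinh\pi}{\pi}\Bigl(1+2\sum_{i\ge1}\frac1{1+i^2}\Bigr)=\cosh\pi<12.\qedhere
\]
\end{proof}

Define $\Delta_0=1$ and $\Delta_v=-\omega_v$ for $v\ge1$. Then $\sum_v\Delta_v=0$ and $\|\Delta\|\le13$.

For $0\le v\le d^2+1$, the \textit{covered plan} with $v$ orphans has $V=v$ and a $\mathrm{Poisson}(d)$ number of groups. Each group has one pick and an independent geometric size with mean $d$. If the total size of the groups exceeds $6d^2$, all groups are discarded. A covered plan always fits in $8d^2$ rows. Let $K_v$ be the law of its summary.

\begin{lemma}\label{lem:hide}
There is a constant $c>0$, depending only on $r$, such that $\|\sum_v\Delta_vK_v\|\le e^{-cd}$ for all large $d$.
\end{lemma}

\begin{proof}
Let $g(z)=1/(1+d(1-z))$. Before discarding, the total size has generating function $e^{d(g-1)}$, which equals $e^d$ at $z=1+1/(2d)$. So discarding has probability at most $e^d(1+1/(2d))^{-6d^2}\le e^{-d}$. We may ignore it at a cost of $26e^{-d}$ in the norm.

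Without discarding, the listed groups are independent of the pool, and their law does not depend on $v$. It remains to bound the norm of the sequence with generating function $\hat\Delta(z)P(z)$, where $P=e^{(1-r)d(g-1)}$. Let $|z|=1$.

Suppose first that $d|z-1|\le e^{-2}$. The polynomial $f(v)=\sum_{k\le d}\binom vk(z-1)^k$ has $f(0)=1$. Taylor's theorem gives $|f(v)-z^v|\le\binom v{d+1}|z-1|^{d+1}$ for integers $v\ge0$. For $v\le d^2+1$ we have $\binom v{d+1}\le(ed)^{d+1}$, so
\[
|\hat\Delta(z)|=\Bigl|\sum_v\omega_v\bigl(f(v)-z^v\bigr)\Bigr|\le12e^{-d}.
\]
If instead $d|z-1|>e^{-2}$, then \eqref{eq:geom} gives $|1-g|\ge1/9$ and $|P(z)|\le e^{-(1-r)d/81}$.

Since always $|\hat\Delta|\le13$ and $|P|\le1$, we get $|\hat\Delta P|\le e^{-\Omega(d)}$ on the unit circle. Apply Lemma~\ref{lem:fourier} with $B=O(d^2)$.
\end{proof}

\begin{proposition}\label{prop:EA}
The sentence $\exists\vec x\,\forall y\,(\Mark(\vec x)\wedge\neg\Link(\vec x,y))$ requires $e^{\Omega(\sqrt n)}$ examples if $|\vec x|=1$, and $e^{\Omega(n)}$ examples if $|\vec x|=2$.
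\end{proposition}

\begin{proof}
Use one table with $N=n^{|\vec x|}$ rows, and let $d=\lfloor\sqrt{N/8}\rfloor$. The sentence says that there is an orphan. The positive and negative parts $\Delta^+,\Delta^-$ have the same mass $Z\in[1,13/2]$. Use covered plans, drawing the number of orphans from $\Delta^-/Z$ for $\cP_0$ and from $\Delta^+/Z$ for $\cP_1$.

The sentence always holds under $\cP_0$. Under $\cP_1$ it fails with probability $1/Z\ge2/13>\eps$. By Lemma~\ref{lem:hide}, the summaries are within $e^{-cd}$ in $\ell_1$, and Lemma~\ref{lem:simulation} applies.
\end{proof}

For $\exists\forall\exists$, a single table has only $n$ rows and leaks $e^{-\Omega(\sqrt n)}$. We combine $n$ tables so that the learner needs leaks from $\Omega(\sqrt n)$ of them at once.

\begin{proposition}\label{prop:EAE}
The sentence $\exists x\,\forall y\,\exists z\,(\Mark(x,y)\to\Link(x,y,z))$ requires $e^{\Omega(n)}$ examples.
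\end{proposition}

\begin{proof}
Let $d=\lfloor\sqrt n/50\rfloor$. For each $x\in[n]$, build a table with rows $\{x\}\times[n]$ from an independent covered plan with $V_x$ orphans. The sentence fails exactly when $(V_1,\dots,V_n)$ lies in the set $F$ of vectors with no zero entry.

Let $\nu=|\omega|/\|\omega\|$, and let $h(v)=\omega_v/\nu_v$ on the support of $\nu$. Then $|h|\le12$ and $\E_\nu h=1$. Put $t=1/288$. For $0\le\theta\le t$, the sequence $\pi_\theta=\nu+\theta\Delta$ is a probability distribution. It gives mass $\theta$ to $0$ and mass $\nu_v(1-\theta h(v))$ to each $v$ in the support of $\nu$. For large $n$ we have $8(d^2+1)/n\le t$, so the signed measure
\[
\Psi=\nu^{\otimes n}-\sum_v\omega_v\,\pi_{8v/n}^{\otimes n}
\]
has total mass $0$ and $\|\Psi\|\le13$.

\medskip\noindent\textbf{(1) The summaries hide $\Psi$.}
Expand each $(\nu+\theta\Delta)^{\otimes n}$ according to the set $I$ of coordinates that carry $\Delta$. In $\Psi$, the term for $I$ has coefficient $\one[I=\emptyset]-\sum_v\omega_v(8v/n)^{|I|}$. This is $0$ for $|I|\le d$ by Lemma~\ref{lem:weights}, and at most $12$ in absolute value otherwise. By Lemma~\ref{lem:hide},
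\[
\Bigl\|\sum_{\vec V}\Psi(\vec V)\,K_{V_1}\otimes\dots\otimes K_{V_n}\Bigr\|\le12\sum_{k>d}(ne^{-cd})^k=e^{-\Omega(d^2)}=e^{-\Omega(n)}.
\]

\medskip\noindent\textbf{(2) $\Psi$ is almost nonnegative on $F$.}
Within $F$, all these measures are carried by the support of $\nu^{\otimes n}$. There, put $A=\sum_xh(V_x)$. The density of $\pi_\theta^{\otimes n}$ with respect to $\nu^{\otimes n}$ is $\prod_x(1-\theta h(V_x))\le e^{-\theta A}$. So wherever $A\ge n/2$, the density of $\Psi$ is at least $1-12e^{-4}>3/4$.

For every $\theta\in[0,t]$, the mass that $\pi_\theta^{\otimes n}$ gives to the rest of $F$ is at most
\[
\E_{\nu^{\otimes n}}\bigl[e^{-\theta A}e^{(t-\theta)(n/2-A)}\bigr]\le e^{tn/2}\,\E_{\nu^{\otimes n}}e^{-tA}\le e^{n(-t/2+72t^2)}=e^{-n/1152},
\]
by Hoeffding's lemma. This includes $\pi_0=\nu$. For large $n$ we conclude that $\Psi^+(F)\ge2/3$ and $\Psi^-(F)\le13e^{-n/1152}$.

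\medskip\noindent\textbf{(3) The two distributions.}
The parts $\Psi^\pm$ have the same mass $Z\in[2/3,13/2]$. For $\cP_1$, draw $\vec V$ from $\Psi^+/Z$. The sentence then fails with probability at least $4/39>1/10$. For $\cP_0$, draw $\vec V$ from $\Psi^-/Z$ conditioned on $\vec V\notin F$. The sentence is then perfectly valid. By (1) and (2), the lists of summaries are within $e^{-\Omega(n)}$ in $\ell_1$, and Lemma~\ref{lem:simulation} applies.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
By adding vacuous quantifiers, a lower bound for one prefix passes to every prefix that contains it as a subsequence. Cases 2 and 3 follow from Propositions~\ref{prop:AE} and~\ref{prop:EA}. A prefix in case 4 has an $\exists$ that precedes a $\forall$, and it has a second $\exists$. It therefore contains $\exists\exists\forall$ or $\exists\forall\exists$, and Proposition~\ref{prop:EA} or~\ref{prop:EAE} applies.
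\end{proof}

\section{Query-Driven Algorithm}\label{sec:algorithm}

The algorithm has three components:
\begin{itemize}
\item \textbf{Counting} turns the overlapping witnesses in an example into one integer.
\item \textbf{Validation} uses these integers to estimate how often there is no witness in the whole population.
\item \textbf{Search} looks for a proof from the rules that pass validation.
\end{itemize}
Throughout, $a$, $b\ge1$ and $p$ are fixed. Running times count operations on real numbers at unit cost.

\subsection{Counting Witnesses}

A \textit{hypergraph of rank at most $b$} is a family $G$ of nonempty subsets of a finite vertex set, each of size at most $b$. Write $G[S]=\{e\in G:e\subseteq S\}$. Let $f_G(q)$ be the probability that $G[S]$ is empty when $S$ contains each vertex independently with probability $q$.

If $G$ consists of $X$ disjoint edges of size $b$, the number of observed edges has the binomial law $\mathrm{Bin}(X,p^b)$. For overlapping edges this fails, so we count in a different way. Fix a linear order $\prec$ on finite sets of vertices. For $v\in e\in G$, put
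\[
G_{v,e}=\{e'\setminus e\;:\;e'\in G,\text{ and }v\notin e'\text{ or }e'\prec e\}.
\]
Let $\mathrm{NB}(\theta,s)$ be the negative binomial law with generating function $\bigl(s/(1-z(1-s))\bigr)^\theta$. For $\theta=0$ it is the constant $0$.

\begin{algorithm}[ht]
\caption{\textsc{Count}}\label{alg:count}
\KwIn{Hypergraph $G$ of rank at most $b$}
\KwOut{A nonnegative integer}
Give each vertex an independent uniform label in $[0,1]$, and set $X\leftarrow0$\;
\While{$G\neq\emptyset$}{
$t\leftarrow$ the least value such that some edge has all its labels at most $t$\;
$e\leftarrow$ the $\prec$-first such edge, and $v\leftarrow$ its vertex with label $t$\;
$X\leftarrow X+1+{}$an independent draw from $\mathrm{NB}(1-|e|/b,\;t^b)$\;
$G\leftarrow G_{v,e}$\;
}
\Return $X$\;
\end{algorithm}

\begin{lemma}\label{lem:count}
Let $G$ have rank at most $b$. Then $\Count(G)=0$ if and only if $G$ is empty, and
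\begin{equation}\label{eq:count}
\E\,z^{\Count(G)}=f_G\bigl((1-z)^{1/b}\bigr)\qquad(0<z\le1).
\end{equation}
Consequently, if $S$ is sampled at rate $p$, then $\Count(G[S])$ has the same law as $\mathrm{Bin}(\Count(G),p^b)$.
\end{lemma}

\begin{proof}
The first claim is immediate. Labels are distinct almost surely. Let $\tau(G)$ be the value of $t$ in the first round, with $\tau(\emptyset)=\infty$. Put $h_G(s)=f_G(s^{1/b})=\Pr[\tau(G)^b>s]$. We prove by induction on the number of vertices that, for $0\le s\le1$ and $0<z\le1$,
\begin{equation}\label{eq:induction}
\Phi_G(s,z):=\E\bigl[z^{\Count(G)}\one[\tau(G)^b>s]\bigr]=h_G\bigl(1-z(1-s)\bigr).
\end{equation}
Both sides equal $1$ if $G$ is empty, so suppose that it is not.

Let $v\in e\in G$, and let $v$ have label $t$. The first round selects $(v,e)$ exactly when two conditions hold: the other vertices of $e$ have labels below $t$, and every edge that avoids $v$ or precedes $e$ has a label above $t$. Given the first condition, such a label lies outside $e$. The second condition then says that $\emptyset\notin G_{v,e}$ and $\tau(G_{v,e})>t$.

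The later rounds compute $\Count(G_{v,e})$ from the labels outside $e$, which are independent of those in $e$. Summing over the pairs with $\emptyset\notin G_{v,e}$ gives
\[
\Phi_G(s,z)=\sum_{(v,e)}\int_{s^{1/b}}^1t^{|e|-1}\,z\,\Bigl(\frac{t^b}{1-z(1-t^b)}\Bigr)^{1-|e|/b}\,\Phi_{G_{v,e}}(t^b,z)\,dt .
\]
Apply the induction hypothesis and substitute $w=1-z(1-t^b)$, so that $dw=zb\,t^{b-1}dt$. We obtain
\[
\Phi_G(s,z)=\frac1b\sum_{(v,e)}\int_{1-z(1-s)}^1w^{|e|/b-1}\,h_{G_{v,e}}(w)\,dw .
\]
The right side depends on $(s,z)$ only through $1-z(1-s)$. Hence $\Phi_G(s,z)=\Phi_G(1-z(1-s),1)$. Since $\Phi_G(\cdot,1)=h_G$, this proves \eqref{eq:induction}. Taking $s=0$ gives \eqref{eq:count}.

Finally, sampling at rate $p$ and then at rate $q$ is sampling at rate $pq$. Using \eqref{eq:count} twice,
\[
\E\,z^{\Count(G[S])}=f_G\bigl(p(1-z)^{1/b}\bigr)=\E\,\bigl(1-p^b+p^bz\bigr)^{\Count(G)} .
\]
The right side is the generating function of $\mathrm{Bin}(\Count(G),p^b)$.
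\end{proof}

\begin{example}
Let $b=2$, and let $G$ be a path with two edges. Then $f_G(q)=1-2q^2+q^3$, so $\Count(G)$ has generating function $1-2(1-z)+(1-z)^{3/2}=\frac12z+\frac38z^2+\cdots$. At every sampling rate, the path is missed with the same probability as a random matching that has one edge with probability $1/2$, two edges with probability $3/8$, and so on.
\end{example}

\subsection{Validation}

Lemma~\ref{lem:count} leaves a one-dimensional problem: estimate $\one[X=0]$ from a draw of $\mathrm{Bin}(X,p^b)$. \citet{psw2017} found the optimal rate for this problem by linear programming. We attain their exponent with an explicit estimator.

\begin{lemma}\label{lem:estimator}
For each $\beta\in(0,1)$ there is a randomized function $Z$, computable in time polynomial in $n$ and $1/\beta$, such that every $G$ of rank at most $b$ on at most $n$ vertices satisfies
\[
\bigl|\E\,Z(G[S])-\one[G=\emptyset]\bigr|\le\beta,\qquad|Z|\le B:=C\beta^{1-\kappa_b/2}.
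\]
Here $C\ge1$ depends only on $p$ and $b$.
\end{lemma}

\begin{proof}
Let $\eta=p^b$. We first find a function $g$ with $|g|\le B$ and $|\E\,g(\mathrm{Bin}(j,\eta))-\one[j=0]|\le\beta/2$ for all $j\ge0$. If $\eta\ge1/2$, then $g(y)=(1-1/\eta)^y$ is unbiased and bounded by $1$.

For $\eta<1/2$, consider the Laguerre polynomials $L_j(u)=\sum_i\binom ji(-u)^i/i!$. They satisfy $|L_j(u)|\le e^{u/2}$ for $u\ge0$ \citep[(7.21.3)]{szego1975}. Termwise calculation gives $\int_0^\infty e^{-u}L_j(u)\,du=\one[j=0]$. It also gives $\E\,L_Y(u/\eta)=L_j(u)$ for $Y\sim\mathrm{Bin}(j,\eta)$, because $\E\binom Yi=\eta^i\binom ji$. Set $u_0=2\ln(4/\beta)$ and
\[
g(y)=\int_0^{u_0}e^{-u}L_y(u/\eta)\,du .
\]
The bias is at most $\int_{u_0}^\infty e^{-u/2}du=\beta/2$. Moreover $|g|\le\frac{2\eta}{1-2\eta}(4/\beta)^{1/\eta-2}$, and $1/\eta-2=\kappa_b/2-1$.

Now let $Y=\Count(G[S])$, $J=\lceil(4nB/\beta)^b\rceil$, and $Z=g(Y)\one[Y<J]$. By Lemma~\ref{lem:count}, $g(Y)$ has bias at most $\beta/2$. The same lemma gives
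\[
(1-1/e)\Pr[Y\ge J]\le1-\E(1-1/J)^Y=1-f_G(pJ^{-1/b})\le nJ^{-1/b}.
\]
So truncation adds at most $\beta/2$ to the bias. We can stop $\Count$ as soon as it reaches $J$, and $g(y)$ for $y<J$ is an explicit sum of polynomially many terms.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $\chi_i(\vec x,\vec y)$ be quantifier-free formulas over the observed predicates, with $|\vec x|=k_i\le k$ and $|\vec y|=b$. Let $w_i$ be known real weights on tuples of names, and set
\[
F(M)=\sum_i\sum_{\vec c\in U^{k_i}}w_i(\vec c)\,\one[M\not\models\exists\vec y\,\chi_i(\vec c,\vec y)] .
\]
Suppose that the absolute values of the weights in this sum total at most $W$ in every model, where $W\ge1$. For $\gamma,\delta\in(0,1)$, we can estimate $\E F(M)$ within $\gamma$, with probability $1-\delta$, from $O\bigl(p^{-2k}(W/\gamma)^{\kappa_b}\log(2/\delta)\bigr)$ examples.
\end{lemma}

\begin{proof}
Write $\{\vec c\,\}$ for the set of entries of $\vec c$, and let
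\[
G_{i,\vec c}=\bigl\{\{\vec y\}\setminus\{\vec c\,\}:M\models\chi_i(\vec c,\vec y)\bigr\}.
\]
Condition on $\{\vec c\,\}\subseteq S$. The example then determines $G_{i,\vec c}[S]$, and the other individuals are still sampled at rate $p$. If $\emptyset\in G_{i,\vec c}$, a witness is always seen, and we put $Z_{i,\vec c}=0$. Otherwise put $Z_{i,\vec c}=Z(G_{i,\vec c}[S])$, using Lemma~\ref{lem:estimator} with $\beta=\gamma/(2W)$.

Weight each term by the inverse of its probability of being observed \citep{horvitz1952}:
\[
\hat F=\sum_i\sum_{\vec c\in S^{k_i}}w_i(\vec c)\,p^{-|\{\vec c\,\}|}\,Z_{i,\vec c}.
\]
For every $M$, this has bias at most $W\beta=\gamma/2$, and $|\hat F|\le p^{-k}WB=O\bigl(p^{-k}\gamma(W/\gamma)^{\kappa_b/2}\bigr)$. Average over the examples and apply Hoeffding's inequality with deviation $\gamma/2$.
\end{proof}

\begin{theorem}\label{thm:validation}
Let $\varphi$ be a sentence over the observed predicates, and let $\gamma,\delta\in(0,1)$. The following can be estimated within $\gamma$ with probability $1-\delta$. The bounds do not depend on the matrix of $\varphi$.
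\begin{enumerate}
\item For prefix $\forall^b$ or $\exists^b$, the validity of $\varphi$, from $O(\gamma^{-\kappa_b}\log(2/\delta))$ examples.
\item For an $(a,b)$-rule, $\exc(\varphi)$, from $O((n^a/\gamma)^{\kappa_b}\log(2/\delta))$ examples.
\item For prefix $\forall^a\exists\forall^b$ and fixed $\gamma,\delta$, $\exc(\varphi)$, from $e^{O(\sqrt n\log^2n)}$ examples.
\item For any prefix and fixed $\gamma,\delta$, the validity of $\varphi$, from $e^{O(n)}$ examples.
\end{enumerate}
In parts 1 and 2, the time is polynomial in $n$, $|\varphi|$, $1/\gamma$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
\textbf{(1) and (2).} Apply Lemma~\ref{lem:sums} with one formula and unit weights. In part 1, take $k=0$ and $W=1$, first negating $\varphi$ if it is universal. In part 2, pad the existential block to length $b$, and take $k=a$ and $W=n^a$.

\medskip\noindent\textbf{(3)} Let $\varphi=\forall\vec x\,\exists y\,\forall\vec z\,\psi$. Let $V_{\vec c}$ be the number of $y$ that satisfy $\forall\vec z\,\psi(\vec c,y,\vec z)$. The number of exceptions is $\sum_{\vec c}\one[V_{\vec c}=0]$. As in \citet{nisan1994}, we approximate each indicator using the Chebyshev polynomial $T_d$:
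\[
f(v)=T_d\Bigl(\frac{n+1-2v}{n-1}\Bigr)\Big/\,T_d\Bigl(\frac{n+1}{n-1}\Bigr).
\]
Then $f(0)=1$ and $|f|\le2e^{-2d/\sqrt n}$ on $[1,n]$. For a suitable $d=O(\sqrt n\log n)$, the sum $\sum_{\vec c}f(V_{\vec c})$ is within $\gamma/2$ of the number of exceptions.

For large $n$ we have $d\le n$. Newton's formula gives $f(v)=\sum_{i\le d}f_i\binom vi$, where $f_i$ is the $i$th finite difference of $f$ at $0$, so $|f_i|\le2^i$. Now $\binom{V_{\vec c}}i$ counts the tuples $y_1<\dots<y_i$ for which no $\vec z$ satisfies $\bigvee_{l\le i}\neg\psi(\vec c,y_l,\vec z)$. This condition still has only $b$ quantified variables. Apply Lemma~\ref{lem:sums} with accuracy $\gamma/2$, $k=a+d$ and $W=n^a(2n+1)^d$. It uses $e^{O(d\log n)}$ examples.

\medskip\noindent\textbf{(4)} Let $M[A]$ be the substructure on $A$, and regard $\varphi$ as false when $A=\emptyset$. Consider the statistic
\[
\sum_{A\subseteq S}p^{-|A|}(1-1/p)^{|S|-|A|}\,\one[M[A]\models\varphi].
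\]
The coefficient of a given $A\subseteq U$ is $\prod_{v\in A}\frac{\one[v\in S]}p\prod_{v\in U\setminus A}\bigl(1-\frac{\one[v\in S]}p\bigr)$, which has expectation $\one[A=U]$. The statistic is therefore unbiased for $\one[M\models\varphi]$. Its absolute value is at most $(2/p-1)^n$, so Hoeffding's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Use the corresponding part of Theorem~\ref{thm:validation} to estimate either the failure probability or $\exc(\varphi)$, with $\gamma=\eps/2$ and $\delta=1/3$. Accept if the estimate is at most $\eps/2$. By Proposition~\ref{prop:union}, the estimated quantity is $0$ if $\varphi$ is perfectly valid, and exceeds $\eps$ if $\varphi$ is not $(1-\eps)$-valid.
\end{proof}

\subsection{Search}

\begin{algorithm}[ht]
\caption{\textsc{Count+Search}}\label{alg:search}
\KwIn{Knowledge base $\cK$, query $\varphi$, examples, accuracy $\eps$, and a search procedure whose proofs use at most $L$ rules}
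\KwOut{A proof of $\varphi$, or \texttt{None}}
Run the search procedure on $(\cK,\varphi)$\;
\ForEach{new rule $\chi$ that it asks about}{
Estimate $\exc(\chi)$ within $\eps/(3L)$ by Theorem~\ref{thm:validation}(2)\;
Allow $\chi$ if and only if the estimate is at most $2\eps/(3L)$, and store the answer\;
}
\Return the output of the search procedure\;
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
Let $\cK$ and $\varphi$ be arbitrary, possibly with latent predicates, and let $\eps,\delta\in(0,1)$. Suppose that the search procedure takes at most $T$ steps, asks only about $(a,b)$-rules of at most $\ell$ bits, and returns proofs that use at most $L$ rules. Then Algorithm~\ref{alg:search} needs
\[
O\Bigl((n^aL/\eps)^{\kappa_b}\bigl(\ell+\log(1/\delta)\bigr)\Bigr)
\]
examples and time $T\cdot\mathrm{poly}(n,L,\ell,1/\eps,\log(1/\delta))$ to satisfy both of the following with probability $1-\delta$.
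\begin{itemize}
\item (\textbf{soundness}) The rules used in any returned proof are jointly $(1-\eps)$-valid. In particular, the output is \texttt{None} if $\cK\Rightarrow\varphi$ is not $(1-\eps)$-valid.
\item (\textbf{completeness}) A proof is returned if the search procedure is complete for some set of rules that each have $\exc\le\eps/(3L)$. In particular, this holds for any set of perfectly valid rules for which it is complete.
\end{itemize}
\end{theorem}

\begin{proof}
There are fewer than $2^{\ell+1}$ rules of at most $\ell$ bits. Imagine fixing the estimator's random choices for each of them in advance. Apply Theorem~\ref{thm:validation}(2) with failure probability $\delta/2^{\ell+1}$, using the same examples for all rules. This gives the stated resource bounds. With probability $1-\delta$, all estimates are accurate simultaneously, and we assume that they are.

\medskip\noindent\textbf{(1) Soundness.} Every allowed rule has $\exc\le\eps/L$. By Proposition~\ref{prop:union}, any $L$ allowed rules are jointly $(1-\eps)$-valid. Every model of the rules used in a proof satisfies $\cK\Rightarrow\varphi$.

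\medskip\noindent\textbf{(2) Completeness.} Every rule with $\exc\le\eps/(3L)$ is allowed, so the search procedure returns a proof.
\end{proof}

\begin{example}
Existential premises help even when the query and the knowledge base are universal. Let $\mathrm{Monitored}$ be latent, and take
\begin{align*}
\cK&=\{\forall x\forall y\;\mathrm{Doctor}(y)\wedge\mathrm{Treats}(y,x)\to\mathrm{Monitored}(x)\},\\
\varphi&=\forall x\;\mathrm{Patient}(x)\to\mathrm{Monitored}(x).
\end{align*}
The query follows from $\cK$ and the rule of Example~\ref{ex:doctor}. If that rule is perfectly valid, Algorithm~\ref{alg:search} allows it with high probability.

Universal premises cannot take its place. Consider any model with a patient who is not a doctor. Its true universal sentences over the observed predicates remain true in the substructure on that patient alone. Making $\mathrm{Monitored}$ false there satisfies $\cK$ and falsifies $\varphi$.
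\end{example}

\subsection{Choosing the Rule Class}

The exponent $a\kappa_b$ is small when witnesses are short and sampling is dense. For $p^b\ge1/2$ it equals $2a$, so at $p=1/2$ the rule of Example~\ref{ex:doctor} can be certified from $O(n^2/\eps^2)$ examples. For sparse sampling the exponent is large, and Proposition~\ref{prop:AE} shows that this cannot be avoided.

The description logic $\mathcal{EL}$ gives an instance in which the whole algorithm runs in polynomial time. Its normal-form axioms $A_1\sqcap A_2\sqsubseteq B$, $A\sqsubseteq\exists r.B$ and $\exists r.A\sqsubseteq B$ are $(2,1)$-rules, and there are only cubically many over the observed vocabulary. A search procedure can ask about all of them and then run the polynomial-time subsumption algorithm of \citet{baader2005}. With probability $1-\delta$, Algorithm~\ref{alg:search} then proves a given subsumption if it follows from an $\mathcal{EL}$ knowledge base together with the perfectly valid normal-form axioms over that vocabulary.

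The rule class also determines how well imperfect premises can be assessed. \citet{ge2026} ask whether the soundness bound for imperfect clauses must grow with their number. Under sampling, Theorem~\ref{thm:validation}(1) measures the joint validity of the universal premises of any given proof from fresh examples. There is no loss from the number of clauses or from the factor $1/\eta$. This evaluates a proof, but it does not efficiently find the best one.

The exponent in that result is optimal. Suppose that each bit of a random string is revealed independently with probability $\eta$. In the worst case over lengths and distributions, estimating the probability of the zero string within $\gamma$ takes $\gamma^{-\max\{2,\,2/\eta-2\}}$ samples, up to logarithmic factors \citep[Theorem~1]{psw2017}. Writing the bits on disjoint $b$-tuples makes this a special case of ours, with $\eta=p^b$.

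Once quantifiers alternate, validity itself becomes expensive to estimate. This is why Algorithm~\ref{alg:search} works with expected exceptions.

\begin{corollary}
Fix $p\in(0,1)$ and $\gamma\le1/20$. The worst-case number of examples needed to estimate validity within $\gamma$, with probability $2/3$, is $O(1)$ for $\forall^b$ and $\exists^b$, is $\exp(\tilde\Theta(\sqrt n))$ for $\forall\exists^b$ and $\exists\forall^b$ with $b\ge1$, and is $\exp(\Theta(n))$ for every other prefix.
\end{corollary}

\begin{proof}
The upper bounds are parts 1, 3 (with $a=0$) and 4 of Theorem~\ref{thm:validation}, applied to $\varphi$ or $\neg\varphi$. Such an estimate certifies both $\varphi$ and $\neg\varphi$ with $\eps=1/10$. So the lower bounds of Theorem~\ref{thm:main} apply for both the prefix and its dual. It remains to note that the dual of $\forall^a\exists^b$ with $a\ge2$ contains $\exists\exists\forall$, and that the dual of $\forall^a\exists\forall^b$ with $a\ge1$ contains $\exists\forall\exists$.
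\end{proof}

\section{Related Work}

Learning to reason originates with \citet{khardon1997} and \citet{valiant2000}. With partial examples, two validation strategies have been standard. The skeptical one relies on formulas that are witnessed true \citep{juba2013,belle2019,gjns2026}. The credulous one relies on formulas that are not witnessed false \citep{michael2010,juba2019}. \citet{juba2015} exploited independent masking for propositional resolution under restricted distributions.

The closest work is that of \citet{ge2026}, from which we take the task and the certification criterion. They allow infinite populations and any masking process with bounded concealment, and they learn universal clauses. We assume finite populations and a known sampling rate, and we treat all prefixes. Our upper bounds are consistent with their necessity result, which concerns learners that must work for every masking process with a given concealment parameter.

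\paragraph{Population Recovery.}
\citet{dvir2012} posed the problem of recovering a distribution on strings from randomly erased samples. \citet{moitra2013} solved it in polynomial time at every constant erasure rate, and \citet{psw2017} and \citet{de2017} obtained sharp bounds. These results estimate the probability of one conjunction, which corresponds to disjoint witnesses. The function $\max\{2,\,2/\eta-2\}$ and the complex-analytic treatment of thinning come from this line. To our knowledge, the reduction from overlapping witnesses in Lemma~\ref{lem:count} is new, as is the pooling argument that gives the exact exponent in $n$.

\paragraph{Sampled Relational Structures.}
Inference from a randomly induced subgraph goes back at least to \citet{frank1978}. \citet{klusowski2020} give minimax bounds for counting the components of one sampled graph. \citet{kuzelka2018} bound the errors made when reasoning with rules whose accuracy is measured on small random fragments. Our target is different: it is the probability that a sentence holds in the entire model, where a single exception makes the sentence false. Ontologies with existential axioms have also been learned in other models, for example from membership and equivalence queries \citep{konev2018}.

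\paragraph{Prefix Classifications.}
Besides the classical decision problem \citep{bgg1997}, prefixes have been studied in property testing, where $\exists^*\forall^*$ and $\exists^*\forall\exists^*$ are testable and $\forall^*\exists^*$ is not \citep{alon2000,jordan2012}. A tester only has to reject structures that are far from satisfying the sentence, so those results do not give certification. Indeed, $\forall^*\exists^*$ is the efficient class in our setting.

\paragraph{Approximate Degree.}
Our exponential lower bounds use the connection between polynomial approximation and indistinguishability \citep{bogdanov2016}. The two-level construction in Proposition~\ref{prop:EAE} is modeled on the composition of dual polynomials for the AND-OR tree \citep{bun2013,sherstov2013}. Two further steps are needed here. The learner sees a constant fraction of all atoms, which we handle with covered plans. In addition, one of the two distributions must satisfy the sentence with probability exactly one.

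\section{Conclusion and Future Work}

When individuals are sampled at a known constant rate from a bounded population, a rule can be learned even though no example could falsify it. Polynomially many examples suffice for all sentences with a given prefix exactly when that prefix is in $\forall^*\exists^*$. Subexponentially many suffice exactly for the classically decidable prefixes.

Several questions remain. First, we obtained the match with decidability by comparing two classifications, and a direct explanation would be valuable. Second, our bounds concern the hardest sentences with each prefix. Individual sentences and restricted vocabularies may be easier, and logarithmic factors remain in the exponent for $\forall^a\exists\forall^b$. Finally, sampling rates in practice are often known only approximately and may depend on the individual. It is open how much of this uncertainty the validation of existential rules can tolerate.

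\end{document}
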